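\documentclass[12pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Mean Square Regret, Partial Identification and Log-Concavity:
A Short Proof of Minimax Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner must decide what fraction of a population to treat, using a Gaussian
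estimate that identifies the treatment effect only up to an interval.
\citet*{KLQ23} proved that a logistic function of the t-statistic minimizes the
worst-case mean square regret. We give a short, self-contained proof of their
theorem. The mean square error of a logistic rule is log-concave in the mean of
the data, so a first-order condition locates the worst case of the rule. That
condition follows from the optimization that defines the slope of the rule and
from the completion of a square that gives the lower bound. The argument also
shows that the minimax rule is unique.
\end{abstract}

\section{Introduction}

Policies are often chosen on the strength of an experiment that is small, or
that was run on a different population. Following \citet{Wald50} and
\citet{Manski04}, one can treat such a choice as a statistical decision problem
and rank rules by their worst-case expected regret. \citet*{KLQ22} propose the
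expected \emph{square} of regret instead, which also accounts for the
variability of regret across samples.

\citet*{KLQ23}, henceforth KLQ, solve the resulting minimax problem when the
effect of interest is known only to lie within distance $k$ of the mean of a
Gaussian estimator with standard deviation $\sigma$. Their main result, Theorem
3.1, says that it is optimal to treat the fraction
\begin{equation}\label{eq:intro}
\frac{\exp(2a^*\hat t\,)}{1+\exp(2a^*\hat t\,)}
\end{equation}
of the population. Here $\hat t$ is the t-statistic, and $a^*$ maximizes an
explicit function of one variable that depends on $k/\sigma$. Their proof uses
nine lemmas, an auxiliary theorem and several results of
\citet{KLQ22}.\footnote{Numbered results of KLQ refer to arXiv:2310.06242.} We
know of no other proof.

Why should the worst case of \eqref{eq:intro} occur exactly where the
standardized mean is $\pm a^*$? This is the difficult point of the theorem, and
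the contribution of the present paper is a short answer. The risk curve of the
rule lies above the curve of two-point Bayes risks and touches it at the
latter's maximum, $a^*$. Hence the risk curve is stationary at $a^*$. It is
also log-concave, so the stationary point is a global maximum.

\begin{table}[t]
\centering\small
\begin{tabular}{>{\raggedright\arraybackslash}p{0.2\textwidth}
>{\raggedright\arraybackslash}p{0.42\textwidth}
>{\raggedright\arraybackslash}p{0.27\textwidth}}
\toprule
Task & KLQ & This paper\\
\midrule
Lower bound & solve all one-dimensional subproblems
(Lemmas 3.1--3.3, B.5, B.6) & complete a square\\ \addlinespace
Stationarity at $a^*$ & exclude the endpoints; compute and match two
derivatives (Lemmas 3.3(ii), B.3) & the two curves touch\\ \addlinespace
Global maximum at $a^*$ & integrate by parts twice, count sign changes, apply
a variation-diminishing theorem (Lemmas B.2, B.4) & one covariance is
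nonnegative\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs}\label{tab:compare}
\end{table}

Table \ref{tab:compare} compares the two arguments. KLQ follow the hardest
one-dimensional subproblem method of \citet{Donoho94} and \citet{Yata21}. They
point out in their Remark 3.4 that one could instead start from the least
favorable prior, in the guess-and-verify manner of \citet{Stoye09,Stoye12}. We
do so, and this accounts for the first row. That shortcut alone leaves the
verification untouched, and our simplification is in the other two rows. The
rule, the prior and the reduction by symmetry are due to KLQ.

The tools are classical, and we prove what we use. Preservation of
log-concavity under convolution goes back to \citet{Ibragimov56} and
\citet{Prekopa73}; see \citet{SW14} for a review and \citet{Saumard19} for
covariance computations like ours. The touching argument is the usual proof of
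the envelope theorem \citep{MS02}. Concavity of a logarithmic risk in the
parameter also underlies the reduction of composite testing problems to pairs
of points by \citet*{GJN15}. For treatment choice under partial identification
with \emph{mean} regret, see \citet{Manski07}, \citet{Stoye12}, \citet{IK21},
\citet{Yata21} and \citet*{MQS26}, and the overview by \citet{QS26}.

Section \ref{sec:setup} describes the model, Section \ref{sec:main} states two
lemmas and the theorem, and Section \ref{sec:conclusion} closes. Appendix
\ref{app:A} proves the lemmas and the theorem. Appendix \ref{app:B} contains
by-products on which the theorem does not depend.

\section{Setup}\label{sec:setup}

The model is that of KLQ. Let $\theta_t$ and $\theta_e$ be the average treatment
effects in the target and the experimental population. The planner observes
$\hat\theta_e\sim N(\theta_e,\sigma^2)$ and knows that
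$\theta=(\theta_e,\theta_t)$ belongs to
\[
\Theta:=\{(\theta_e,\theta_t)\in\R^2:\ |\theta_t-\theta_e|\le k\}.
\]
The constants $\sigma>0$ and $k\ge0$ are known. We allow $k=0$, the
point-identified problem of \citet{KLQ22}.

A rule is a Borel function $\delta:\R\to[0,1]$ giving the fraction treated, and
$\mathcal D$ is the set of all rules. Compared with a planner who knows
$\theta_t$, the rule loses welfare
$\theta_t(\mathbf 1\{\theta_t\ge0\}-\delta(\hat\theta_e))$. Its mean square
regret, or risk, is therefore
\[
R_{sq}(\delta,\theta):=\theta_t^2\,
\E_{\theta_e}\Big[\big(\mathbf 1\{\theta_t\ge0\}-\delta(\hat\theta_e)\big)^2\Big].
\]

\begin{rem}\label{rem:scale}
Dividing $\hat\theta_e$ and $\theta$ by $\sigma$ replaces $(\sigma,k)$ by
$(1,\kappa)$, where $\kappa:=k/\sigma$, and divides every risk by $\sigma^2$.
We may thus take $\sigma=1$ in the proofs.
\end{rem}

\section{Minimax optimal rules}\label{sec:main}

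\begin{defn}
A rule is \emph{minimax optimal} if it minimizes
$\sup_{\theta\in\Theta}R_{sq}(\delta,\theta)$ over $\delta\in\mathcal D$.
\end{defn}

Let $Z$ be standard normal, with density $\phi$. For $a,s\in\R$, put
\[
\delta_a(y):=\frac{e^{2ay}}{1+e^{2ay}},\qquad
h_a(s):=\E\big[(1-\delta_a(s+Z))^2\big],\qquad
\rho(s):=h_s(s).
\]
Thus $h_a(s)$ is the mean square error of $\delta_a$ when the data are $N(s,1)$
and the right action is to treat, and $\rho$ is the function so denoted by KLQ.
The function $h_a(s)$ is positive and smooth in $(a,s)$: we may differentiate
under the expectation because each derivative of the logistic function is
bounded and $Z$ has all moments. Since
$\delta_a(-y)=\delta_{-a}(y)=1-\delta_a(y)$ and $Z$ is symmetric,
\begin{equation}\label{eq:sym}
\E\big[\delta_a(-s+Z)^2\big]=h_a(s),\qquad \rho(-s)=\rho(s).
\end{equation}

\subsection{Two-point problem}

The first lemma is the familiar fact that the posterior probability is the
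Bayes action under squared error. \citet{KLQ22} use it in the same context.

\begin{lem}[Bayes risk of a symmetric pair]\label{lem:bayes}
For every $s\in\R$ and $\delta\in\mathcal D$,
\begin{equation}\label{eq:bayes}
\tfrac12\E\big[(1-\delta(s+Z))^2\big]+\tfrac12\E\big[\delta(-s+Z)^2\big]
\ \ge\ \rho(s),
\end{equation}
with equality if and only if $\delta=\delta_s$ almost everywhere. In
particular, $h_a(s)\ge\rho(s)$ for all $a,s\in\R$.
\end{lem}
\begin{proof}
Given in Appendix \ref{app:A}.
\end{proof}

\subsection{Risk of a logistic rule}

The second lemma turns a first-order condition into a global bound.

\begin{lem}[Log-concavity]\label{lem:concave}
For every $a\ge0$, the function $\log h_a$ is concave on $\R$.
\end{lem}
\begin{proof}
Given in Appendix \ref{app:A}.
\end{proof}

\subsection{Two-dimensional problem}

The inequality $(1+e^x)^2\ge e^{x/2}$ gives
$0<\rho(s)\le\E[e^{-s(s+Z)}]=e^{-s^2/2}$. Hence $s^2\rho(s)$ attains its maximum
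over $[0,\infty)$ at some $\tau^*>0$. (KLQ report $\tau^*\approx1.23$; we do not
use this value.) Following their definition, choose any
\begin{equation}\label{eq:astar}
a^*\in\operatorname*{arg\,max}_{0\le s\le\tau^*}g(s),
\qquad\text{where}\quad g(s):=(s+\kappa)^2\rho(s).
\end{equation}

\begin{thm}[KLQ, Theorem 3.1, with uniqueness]\label{thm:main}
For all $\sigma>0$ and $k\ge0$, the rule
\[
\hat\delta^*_{\mathrm H}:=
\frac{\exp(2a^*\hat\theta_e/\sigma)}{1+\exp(2a^*\hat\theta_e/\sigma)}
\]
is minimax optimal, and
\[
\sup_{\theta\in\Theta}R_{sq}(\hat\delta^*_{\mathrm H},\theta)
=\min_{\delta\in\mathcal D}\sup_{\theta\in\Theta}R_{sq}(\delta,\theta)
=\sigma^2\Big(a^*+\frac k\sigma\Big)^2\rho(a^*).
\]
Every minimax optimal rule equals $\hat\delta^*_{\mathrm H}$ almost everywhere.
\end{thm}
\begin{proof}
Given in Appendix \ref{app:A}.
\end{proof}

\begin{rem}[Comparison with KLQ]
The lower bound in the proof uses only the two points
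$\pm(a^*\sigma,a^*\sigma+k)$, with equal weights. This prior is therefore least
favorable, and $\hat\delta^*_{\mathrm H}$ remains minimax, with the same value,
on every subset of $\Theta$ containing both points. No subset has a larger
minimax value. The segment joining the two points is thus a hardest
one-dimensional subproblem, which is KLQ's Lemma 3.3(i). The rest of that lemma
says that, for $k>0$, the constant $a^*$ lies in $(0,\tau^*)$ and is strictly
decreasing in $k/\sigma$. Our proof does not need these facts, and Corollary
\ref{cor:astar} recovers them.
\end{rem}

\begin{rem}[Vector signals]
KLQ conjecture that their analysis extends to the multivariate model of
\citet{Yata21}. Proposition \ref{prop:vector} shows that the present argument
does so whenever a hardest symmetric pair of parameters exists.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

The minimax optimality of the logistic rule rests on two facts: the rule is
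Bayes against a symmetric pair, and its mean square error is log-concave in the
Gaussian mean. The first makes the hardest pair a stationary point of the risk,
and the second makes it the worst case. Neither fact involves the width of the
identified set, so one argument covers point and partial identification.
Symmetry of the parameter space is used in both bounds, and asymmetric problems
are not covered here.

\appendix

\section{Proofs of main results}\label{app:A}

\subsection*{Proof of Lemma \ref{lem:bayes}}

Let $p(y)=\phi(y-s)$ and $q(y)=\phi(y+s)$. Since $p(y)/q(y)=e^{2sy}$, we have
$\delta_s=p/(p+q)$. Completing the square gives
\[
(1-\delta)^2p+\delta^2q=(1-\delta_s)^2p+\delta_s^2q+(\delta-\delta_s)^2(p+q).
\]
By \eqref{eq:sym}, each of the first two terms on the right integrates to
$\rho(s)$. This proves \eqref{eq:bayes} and its equality case. For
$\delta=\delta_a$, the left side of \eqref{eq:bayes} is $h_a(s)$, again by
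\eqref{eq:sym}. \qed

\subsection*{Proof of Lemma \ref{lem:concave}}

Let $f=(1-\delta_a)^2$. Since $\delta_a'=2a\delta_a(1-\delta_a)$, we have
$f'=-4a\delta_af$. Using $\phi(y-s)=e^{-s^2/2}e^{sy}\phi(y)$, we obtain
\[
(\log h_a)'(s)=\frac{\E[f'(s+Z)]}{\E[f(s+Z)]}
=-4a\,\frac{\int\delta_a(y)\,e^{sy}f(y)\phi(y)\,dy}{\int e^{sy}f(y)\phi(y)\,dy}.
\]
Both integrals can be differentiated in $s$ under the integral sign, as $f$ and
$\delta_a$ are bounded. Let $X$ and $Y$ be independent, each with density
proportional to $e^{sy}f(y)\phi(y)$. The quotient rule gives
\[
(\log h_a)''(s)=-4a\operatorname{Cov}\big(\delta_a(Y),Y\big)
=-2a\,\E\big[(\delta_a(X)-\delta_a(Y))(X-Y)\big]\le0,
\]
because $\delta_a$ is nondecreasing. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

Take $\sigma=1$ by Remark \ref{rem:scale} and write $a=a^*$, so that the
proposed rule is $\delta_a$.

\medskip\noindent
Step 1: $g'(a)=0$. For $s\ge\tau^*$, the definition of $\tau^*$ gives
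$g(s)=(1+\kappa/s)^2s^2\rho(s)\le g(\tau^*)$. For $s\ge0$ we have
$g(-s)\le g(s)$, since $\rho$ is even. So $a$ maximizes $g$ over all of $\R$,
and $g'(a)=0$. Also $a+\kappa>0$, since $g(a)\ge g(\tau^*)>0$.

\medskip\noindent
Step 2: upper bound. Let $G(s):=(s+\kappa)^2h_a(s)$. By Lemma \ref{lem:bayes},
$G-g$ is nonnegative on $\R$. It vanishes at $a$, so $G'(a)=g'(a)=0$. By Lemma
\ref{lem:concave}, $\log G(s)=2\log(s+\kappa)+\log h_a(s)$ is concave on
$(-\kappa,\infty)$. Its stationary point $a$ is therefore a maximum:
\[
G(s)\le G(a)=g(a)\qquad\text{for all }s>-\kappa.
\]
Now let $\theta\in\Theta$. If $\theta_t=0$, the risk is zero. Otherwise put
$s=\operatorname{sgn}(\theta_t)\,\theta_e$. Then $0<|\theta_t|\le s+\kappa$,
and \eqref{eq:sym} gives
\[
R_{sq}(\delta_a,\theta)=\theta_t^2h_a(s)\le G(s)\le g(a).
\]

\noindent
Step 3: lower bound. The point $\theta^*=(a,a+\kappa)$ and its negative lie in
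$\Theta$. For any $\delta\in\mathcal D$, Lemma \ref{lem:bayes} gives
\[
\sup_{\theta\in\Theta}R_{sq}(\delta,\theta)
\ge\tfrac12R_{sq}(\delta,\theta^*)+\tfrac12R_{sq}(\delta,-\theta^*)
\ge(a+\kappa)^2\rho(a)=g(a),
\]
and the second inequality is strict unless $\delta=\delta_a$ almost everywhere.
Together with Step 2, this proves the theorem. \qed

\section{Additional results}\label{app:B}

\begin{cor}\label{cor:astar}
The numbers $\tau^*$ and $a^*$ are unique. As a function of $\kappa\ge0$, the
number $a^*$ is positive and strictly decreasing, equals $\tau^*$ at $\kappa=0$,
and tends to $0$ as $\kappa\to\infty$.
\end{cor}

\begin{proof}
Every choice of $\tau^*$ and $a^*$ yields a minimax optimal rule. That rule is
unique, so $a^*$ is unique. At $\kappa=0$, any choice of $\tau^*$ can serve as
$a^*$, so $\tau^*$ is unique and equals $a^*$.

By Step 1 above, $2\rho(a^*)+(a^*+\kappa)\rho'(a^*)=0$. Hence
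$\rho'(a^*)\ne0$, and $a^*\ne0$ because $\rho$ is even. The same equation
determines $\kappa$ from $a^*$, so values $\kappa_1<\kappa_2$ have distinct
maximizers $a_1,a_2$. For $s>0$, write
\[
(s+\kappa_2)^2\rho(s)
=\Big(\frac{s+\kappa_2}{s+\kappa_1}\Big)^2\cdot(s+\kappa_1)^2\rho(s).
\]
The first factor is strictly decreasing and the second is largest at $a_1$. No
$s>a_1$ can maximize the product, so $a_2<a_1$.

Finally, $g(a^*)\ge g(0)$ gives
$\rho(a^*)\ge\frac14\kappa^2/(\tau^*+\kappa)^2$. The limit $a_\infty$ of $a^*$
thus satisfies $\rho(a_\infty)\ge\frac14$. Lemma \ref{lem:bayes} with
$\delta\equiv\frac12$ shows that $\rho(s)<\frac14$ for $s\ne0$, so
$a_\infty=0$.
\end{proof}

Suppose next that the planner observes $Y\sim N(m,I_n)$ and that the treatment
effect is $u$, where $(m,u)$ lies in a convex set $K\subseteq\R^n\times\R$ with
$K=-K$. The model of \citet{Yata21} takes this form once the signal is
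standardized. A rule $\delta:\R^n\to[0,1]$ has risk
$u^2\E[(\mathbf 1\{u\ge0\}-\delta(Y))^2]$.

\begin{prop}\label{prop:vector}
Suppose that $u^2\rho(\|m\|)$ attains its maximum $V$ over $K$ at a point
$(b,v)$ with $v>0$. Then $\delta_b(y):=e^{2b^\top y}/(1+e^{2b^\top y})$ is
minimax optimal over $K$, with worst-case risk $V$.
\end{prop}

\begin{proof}
Let $Z\sim N(0,I_n)$ and $H(m):=\E[(1-\delta_b(m+Z))^2]$. Note that
$\rho(\|m\|)=\E[(1-\delta_m(m+Z))^2]$, which is smooth in $m$. The proof of
Lemma \ref{lem:bayes} applies with $p$ and $q$ the densities of $N(\pm m,I_n)$.
It shows that every rule has worst-case risk at least $V$, and that
$H(m)\ge\rho(\|m\|)$ with equality at $m=b$. Hence $u^2H(m)$ and
$u^2\rho(\|m\|)$ have the same value and gradient at $(b,v)$.

If $b=0$, then $H\equiv\frac14$. Otherwise $H(m)=h_{\|b\|}(b^\top m/\|b\|)$. In
either case $u^2H(m)$ is log-concave on $\{u>0\}$, by Lemma \ref{lem:concave}.
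Move along the segment from $(b,v)$ to any point of $K$ with $u>0$. By
maximality, $u^2\rho(\|m\|)$ has nonpositive initial slope, and so does
$u^2H(m)$. Log-concavity then gives $u^2H(m)\le V$ at the endpoint. This bounds
the risk of $\delta_b$ when $u>0$. The case $u<0$ follows by symmetry, and the
risk is zero when $u=0$.
\end{proof}

\end{document}
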